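# Optimal Regret Guarantees in Online A-Optimal Design with Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online A-optimal design, in which a learner spreads $T$ measurements over $K$ covariates in $\mathbb R^d$ whose noise variances are unknown. Regret is the excess estimation variance over the best allocation for known variances. For $K>d$, the known bounds are $\tilde O(T^{-5/4})$ and $\Omega(T^{-3/2})$. We close this gap in two senses. (i) In the worst case over covariates, the ratio of regret to optimal loss has order $\sqrt{(K-d)/T}+K/T$, up to a factor $\log^2T$ in the second term. The upper bound depends neither on the conditioning of the covariates nor on the range of the variances. (ii) For every fixed set of at least two covariates, with variances in a large enough bounded range, the minimax regret is $\Theta(T^{-2})$, $\Theta(T^{-5/3})$ or $\Theta(T^{-3/2})$. The first rate holds when $K=d$, the last when the outer products of the covariates are linearly dependent, and the middle one in all other cases. The main difficulty is to explore at a cost governed by $K-d$ rather than $K$. We do so by distributing exploration according to the Lewis weights of the linear relations among the covariates.

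## 1 Introduction

*Optimal experimental design* [1, 2] asks where to take measurements so that a linear model is estimated as accurately as possible. It is used in sensor placement, surveys and clinical studies. The *A-optimal* design minimizes the total variance of the estimated coefficients. Computing it requires the noise variance of every available measurement, and these variances are rarely known in advance.

Fontaine, Perrault, Valko and Perchet [3] formulated the resulting bandit problem. Each of $K$ covariates in $\mathbb R^d$ is an arm with its own unknown variance, and the learner must discover a good allocation while spending its budget $T$. For $K=d$ they obtain regret $\tilde O(T^{-2})$. For $K>d$ they prove an upper bound of $\tilde O(T^{-5/4})$ and, for a particular choice of covariates, a lower bound of $\Omega(T^{-3/2})$. This leaves open both the optimal rate and the question of which covariates make the problem hard.

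When $K=d$, every arm is needed, and the learner only has to tune proportions. When $K>d$, it must also decide which arms to use. Trusting the current estimates can starve a useful arm forever. Exploring each arm as in a standard bandit algorithm leads to bounds that scale with $\sqrt K$, even if there is only one spare covariate. Nor can the spare covariates be singled out beforehand, because a single linear relation may involve all $K$ arms.

We design an algorithm that repeatedly solves a regularized design problem with estimated variances. Its first version, Lewis-Design, divides an exploration weight of $K-d$ among the arms. Its second version, Cap-Design, concentrates exploration on arms whose allocation is small. Our contributions are as follows.

1. We show that Lewis-Design has relative regret $O(\sqrt{(K-d)/T}+K\log^2T/T)$, uniformly over covariates and variances (Theorem 1). In particular, its regret is $O(T^{-3/2})$, with no logarithmic factor.
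2. We prove a lower bound of order $\sqrt{(K-d)/T}+K/T$ for all $K\ge\max\{d,2\}$ (Theorem 3).
3. We determine the minimax rate of every fixed set of covariates up to constants (Theorem 4). An intermediate rate $T^{-5/3}$ appears, which Cap-Design attains (Theorem 2).
4. We transfer Theorems 1 and 2 to the squared error of an explicit estimator, outside an event of probability $T^{-2}$ (Claim 1).

## 2 Related Work

**Allocation with unknown variances.** Adaptive allocation among separate means has been studied for active learning [4, 5, 6], stratified sampling [7] and Neyman allocation [8, 9]. In these problems no arm can substitute for another, which corresponds to $K=d$. Regression with $K>d$ is treated in [10, 11] under a parametric model of the variance, so that one arm reveals information about the others. The closest work is [3], whose loss and regret we adopt. There, as here, the variances are unrelated across arms.

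**Bandits with convex objectives.** Optimistic algorithms for a convex function of the average outcome are given in [12, 13], and [3] builds on [13]. Their general bounds charge a confidence width to every arm and a regularity constant to the objective. Adapting [12] to our loss may well give the exponent $3/2$ up to logarithms, but that analysis would keep both charges. Theorem 4 resembles the classification of partial monitoring games [14] in form, although the rates and the criterion differ.

**Regularization.** Following the regularized leader with importance-weighted second moments was used for variance reduction in [15]. The square-root regularizer comes from adversarial bandits [16, 17], and adding a small logarithmic barrier for stability is due to [18]. Lewis weights [19, 20] are used in interior-point methods to replace the number of constraints by the rank [21]. We apply them, in a similar spirit, to the space of linear relations among the covariates. To our knowledge, neither the dependence on $K-d$ nor the rate $T^{-5/3}$ has been obtained before for this problem.

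## 3 Model Preliminaries

### 3.1 Setting and Notations

The arms $k\in[K]$ have known nonzero covariates $x_k$ that span $\mathbb R^d$. We write $r=K-d$. Pulling arm $k$ returns $x_k^\top\beta+\eta$, where $\beta$ is unknown. Noises are independent across pulls and identically distributed within each arm. The noise of arm $k$ has mean zero and unknown variance $s_k>0$, and
$$\mathbb E e^{\alpha\eta}\le e^{\kappa s_k\alpha^2/2}\qquad\text{for all }\alpha\in\mathbb R.$$
The learner knows $\kappa\ge1$ and the budget $T\ge3$. Gaussian noise has $\kappa=1$, and every sub-Gaussian instance with positive variances has a finite $\kappa$.

The target is $W\beta$ for a known nonzero matrix $W\in\mathbb R^{m\times d}$. A-optimal design is the case $W=I$. For $p,s\in(0,\infty)^K$, let
$$\Omega(p;s)=\sum_k\frac{p_k}{s_k}x_kx_k^\top,\qquad L(p;s)=\operatorname{tr}\big(W\,\Omega(p;s)^{-1}W^\top\big).$$
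This is the variance of weighted least squares under allocation $p$. It is nonincreasing and homogeneous of degree $-1$ in $p$, and nondecreasing and homogeneous of degree $1$ in $s$. We extend it to $p\ge0$ by monotone limits. A *design* is a point of the probability simplex $\Delta$. We set
$$L^*(s)=\inf_{p\in\Delta}L(p;s),\qquad \rho(p;s)=\frac{L(p;s)}{L^*(s)}-1,$$
and write $L^*$ when $s$ is the true variance vector.

**Definition 1 (Regret [3]).** Let $N_k$ be the number of pulls of arm $k$ after $T$ pulls in total. The *regret* and the *relative regret* are
$$R_T=\mathbb E\,L(N;s)-\frac{L^*}{T},\qquad \rho_T=\frac{R_T}{L^*/T}=\mathbb E\,\rho(N/T;s).$$

Vector norms are Euclidean, $\mathbf 1$ is the all-ones vector, and $e_k$ is a coordinate vector. The letters $C,c$ denote positive constants that may change between lines. They are universal unless stated otherwise.

### 3.2 Why are spare covariates costly?

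We give an informal picture with pairwise non-parallel covariates in the plane.

- With two covariates, a relative error $\epsilon$ in the variances causes relative regret about $\epsilon^2$. Since $\epsilon\approx T^{-1/2}$, we expect $\rho_T\approx T^{-1}$.
- A third covariate may have a variance within a factor $1\pm\epsilon$ of the level at which it becomes useful. Ignoring it can cost $\epsilon^2$. Testing it takes $\epsilon^{-2}$ pulls and can cost $1/(\epsilon T)$. These balance at $\rho_T\approx T^{-2/3}$.
- With four covariates, the matrices $x_kx_k^\top$ are linearly dependent, so two distant designs can be nearly tied. Choosing the wrong one costs $\epsilon$, which suggests $\rho_T\approx T^{-1/2}$.

### 3.3 Two classical facts

Let $\mathcal A$ be the affine space of tuples $A=(a_1,\dots,a_K)$ with $a_k\in\mathbb R^m$ and $\sum_ka_kx_k^\top=W$. These tuples are the linear unbiased estimators of $W\beta$ from the arm means.

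**Fact 1 (Gauss–Markov; see [2]).** For positive $p$ and $s$,
$$L(p;s)=\min_{A\in\mathcal A}\sum_k s_k\frac{\|a_k\|^2}{p_k},\tag{1}$$
and the unique minimizer is $a_k=(p_k/s_k)W\Omega(p;s)^{-1}x_k$.

The sum in (1) is jointly convex in $(p,A)$, so $L$ is convex in $p$. Its derivative is $\partial L/\partial p_k=-s_k\|a_k\|^2/p_k^2$, evaluated at the minimizer. Optimizing the sum over $p$ for fixed $A$ gives
$$\sum_k\sqrt{s_k}\,\|a_k\|\ge\sqrt{L^*(s)}\qquad\text{for all }A\in\mathcal A.\tag{2}$$

**Fact 2 ($\ell_1$ Lewis weights [19, 20]).** Every $r$-dimensional subspace of $\mathbb R^K$ is the column space of a matrix $Z\in\mathbb R^{K\times r}$ whose rows $z_k$ satisfy
$$\sum_{k:\,z_k\ne0}\frac{z_kz_k^\top}{\|z_k\|}=I_r.\tag{3}$$

The numbers $\omega_k=\|z_k\|$ are the Lewis weights of the subspace. Taking traces in (3) gives $\sum_k\omega_k=r$. For $r=0$ they are all zero.

**Goal:** Determine the smallest achievable regret, both in the worst case over covariates and for each fixed set of covariates.

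## 4 Regularized Plug-in Design Algorithms

A *probe* of an arm consists of two pulls. If they return $y$ and $y'$, then $Y=(y-y')^2/2$ is an unbiased estimate of the arm's variance.

Given weights $\omega\ge0$ and a cap $\zeta\in(0,1]$, we use the regularizer
$$\Phi(p)=-\lambda\sum_k\sqrt{\omega_k}\,\varphi(p_k)-\mu\sum_k\log p_k,\qquad \varphi(u)=\sqrt u+\sqrt\zeta-\sqrt{u+\zeta}.$$
The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(u)\le\sqrt{\min\{u,\zeta\}}$. Hence $\Phi$ is strictly convex and diverges at the boundary of $\Delta$. Below, $C_0$ is a sufficiently large universal constant.

> **Algorithm 1**
>
> **Parameters:** $\lambda=\kappa\sqrt T$, $\ \mu=\lceil C_0\kappa^2\log T\rceil$, $\ n=\lfloor T/2\rfloor-\mu K$.
>
> 1. *Pilot.* Probe each arm $\mu$ times. Let $v_k$ be the average of its $Y$-values, or $1$ if that average is zero.
> 2. *Normalization.* Divide $x_k$ and all observations of arm $k$ by $\sqrt{v_k}$. Then multiply $W$ by a scalar so that $L^*(\mathbf 1)=1$.
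> 3. Choose $(\omega,\zeta,\nu)$ as in Section 4.1 or 4.2, and set $S_\nu=\nu\mathbf 1$.
> 4. For $t=\nu,\dots,\nu+n-1$:
>    - compute $p_t=\arg\min_{p\in\Delta}\{L(p;S_t)+\Phi(p)\}$;
>    - draw $k_t\sim p_t$ and probe arm $k_t$ to obtain $Y_t$;
>    - set $S_{t+1}=S_t+(Y_t/p_{t,k_t})\,e_{k_t}$.
> 5. If one pull remains, spend it on any arm.

The normalization changes neither $\kappa$ nor the relative regret. Each round solves one convex program over the simplex.

### 4.1 Lewis-Design

Let $\omega$ be the Lewis weights of the subspace $\{u\in\mathbb R^K:\sum_ku_kx_k=0\}$, computed after normalization. Set $\zeta=1$ and $\nu=\lceil\lambda\sqrt r\rceil+\mu K$. An arm that takes part in no linear relation gets weight zero.

### 4.2 Cap-Design

Set $\omega=\mathbf 1$, $\zeta=T^{-1/3}$ and $\nu=\lceil\lambda K\sqrt\zeta\rceil+\mu K$. The cap weakens the regularizer once an arm's share exceeds $T^{-1/3}$.

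Both versions satisfy
$$\lambda\sum_k\sqrt{\omega_k}\,\varphi(p_k)+\mu K\le\nu\qquad\text{for all }p\in\Delta.\tag{4}$$

## 5 Theoretical Analysis

The sum in (1) is linear in the variances, so Algorithm 1 follows the regularized leader over pairs $(p,A)$. Its regret depends on how far one observation can move this pair. Lemma 3 expresses that movement through a sensitivity $\chi_k$ for each arm, and Lemma 4 converts sensitivities into regret. The geometry enters only in Lemmas 5 and 6, which bound the sensitivities. All proofs are in the Appendix.

### 5.1 Regret Analysis

Throughout this subsection we assume $\nu\le T$ and $8\mu K\le T$. The lemmas use the normalized quantities of Step 2. Let $\mathcal E_0$ be the event that all normalized variances lie in $[3/4,3/2]$. On this event $L^*\in[3/4,3/2]$ as well.

Let $A_t$ be the minimizer in (1) for $(p_t,S_t)$, and define
$$q_{t,k}=\frac{\|a_{t,k}\|^2}{p_{t,k}},\qquad b_{t,k}=\sqrt{\frac{S_{t,k}}{p_{t,k}}}\;a_{t,k}.$$
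Round $t$ is *regular* if $S_t\in[t/2,2t]^K$. Let $\tau$ be the first irregular round, or $\nu+n$ if there is none. We omit the index $t$ when it is fixed, and write $\mathbb E_t$ for expectation given the history before $k_t$ is drawn.

**Lemma 1.** In a regular round, $p_k\ge\mu/(4t)$, $\ \|b_k\|^2\le4tp_k$ and $q_k\le8p_k$ for every $k$.

Let $P_k=\sum_tp_{t,k}$, and let $M_k$ be the number of rounds with $k_t=k$.

**Lemma 2.** Let $\mathcal E$ be the event that $\mathcal E_0$ holds, $\tau=\nu+n$, and $|M_k-P_k|\le\frac12\sqrt{\mu(P_k+\mu)}$ for all $k$. Then $\mathbb P(\mathcal E)\ge1-T^{-2}$.

We now define the sensitivities of a round. Set
$$\gamma_j=\mu+\lambda\sqrt{\omega_jp_j}\,\frac{\zeta}{p_j+\zeta}.$$
For $h\in\mathbb R^K$ and $f_1,\dots,f_K\in\mathbb R^m$, write $\|h\|_\gamma^2=\sum_j\gamma_jh_j^2$ and $\|f\|^2=\sum_j\|f_j\|^2$. Call $(h,f)$ *admissible* if
$$\sum_j\sqrt{p_j/S_j}\,(h_jb_j+f_j)\,x_j^\top=0.\tag{5}$$
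Here $h$ represents a relative change of the design and $f$ a further change of the estimator. Condition (5) says that the estimator stays unbiased. The *sensitivity* $\chi_k$ is the smallest number such that
$$h_k^2\|b_k\|^2\le\chi_k\big(\|f\|^2+\|h\|_\gamma^2\big)\qquad\text{for all admissible }(h,f).$$

Finally, let
$$\Psi(S)=\min_{p\in\Delta}\{L(p;S)+\Phi(p)\},\qquad \Gamma_t=\Psi(S_t)+\frac{Y_t\,q_{t,k_t}}{p_{t,k_t}}-\Psi(S_{t+1}).$$

**Lemma 3.** On $\mathcal E_0$, every regular round satisfies
$$\mathbb E_t\Gamma_t\le\frac{C\kappa^2}{t}\Big(K+\sum_k\chi_k\Big).$$

**Lemma 4.** Suppose that on $\mathcal E_0$ every regular round $t$ satisfies $\sum_k\chi_k\le\bar\chi_t$, where $\bar\chi_t$ is deterministic. Then $\rho_T\le CB/T$, where
$$B=\nu+\mu K\log T+\kappa^2\sum_{t=\nu}^{\nu+n-1}\frac{\bar\chi_t}{t}.$$

The next lemma is where $K$ is replaced by $r$.

**Lemma 5.** For Lewis-Design, every regular round satisfies $\sum_k\chi_k\le4K+16t\sqrt r/\lambda$.

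**Theorem 1.** There is a universal constant $C$ such that, whenever $T\ge C\kappa^2K\log^2T$, Lewis-Design satisfies
$$\rho_T\le C\left(\kappa\sqrt{\frac{K-d}{T}}+\frac{\kappa^2K\log^2T}{T}\right)$$
for all covariates, all positive variances and all $W$.

For Cap-Design we consider the following situation.

**Condition (I).** Before normalization, $W=I$ and $s\in[1/H,H]^K$. The matrices $x_kx_k^\top$ are linearly independent.

**Lemma 6.** Under Condition (I), on $\mathcal E_0$, every regular round of Cap-Design satisfies
$$\chi_k/t\le C'\big(T^{-2/3}+T^{-1/15}t^{-3/5}\big)\qquad\text{for all }k,$$
where $C'$ depends only on $H$ and the original covariates.

**Theorem 2.** Under Condition (I), Cap-Design has $R_T=O(T^{-5/3})$ as $T\to\infty$. The constant depends only on the covariates, $H$ and $\kappa$.

Definition 1 measures the quality of the allocation. The bounds also hold for an actual estimate, built by augmented inverse probability weighting [22]. Let $\bar y_t$ be the average of the two observations of round $t$, and let $\hat y_{t,k}$ be the average of all earlier observations of arm $k$. Define
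$$\hat\theta_t=\sum_ka_{t,k}\hat y_{t,k}+\frac{\bar y_t-\hat y_{t,k_t}}{p_{t,k_t}}\,a_{t,k_t}.$$
Let $\hat\theta$ be the average of the $\hat\theta_t$, with the scaling of $W$ undone.

**Claim 1.** Under the hypothesis of Lemma 4, $\ \mathbb E\big[\|\hat\theta-W\beta\|^2\,\mathbb 1_{\mathcal E}\big]\le(1+CB/T)\,L^*/T$.

### 5.2 Optimality Guarantees

**Theorem 3.** Let $W=I$ and $T\ge K\ge\max\{d,2\}$. There are $K$ unit covariates in $\mathbb R^d$ such that, for every algorithm, some Gaussian instance has
$$\rho_T\ge c\left(\sqrt{\frac{K-d}{T}}+\frac KT\right).$$

For fixed $\kappa$ and $K>d$, Theorems 1 and 3 match up to constants once $T\ge CK^2\log^4T/(K-d)$. At the other budgets covered by Theorem 1, a factor of at most $\log^2T$ remains. We do not claim that the dependence on $\kappa$ is optimal.

**Theorem 4.** Fix $K\ge2$ covariates, $W=I$ and $\kappa\ge1$. Let $R_T^*$ be the minimax regret over instances with $s\in[1/H,H]^K$. There is an $H_0$, depending only on the covariates, such that for every $H\ge H_0$, as $T\to\infty$,
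$$R_T^*=\begin{cases}\Theta(T^{-2})&\text{if }K=d,\\[2pt] \Theta(T^{-5/3})&\text{if }K>d\text{ and the }x_kx_k^\top\text{ are linearly independent},\\[2pt] \Theta(T^{-3/2})&\text{if the }x_kx_k^\top\text{ are linearly dependent}.\end{cases}$$
The constants depend only on the covariates, $H$ and $\kappa$.

For generic covariates, the three cases are $K=d$, $\ d<K\le d(d+1)/2$ and $K>d(d+1)/2$.

# Appendix

## Proofs

For a probe of arm $k$, the variable $Y$ is the square of a sub-Gaussian variable with variance proxy $\kappa s_k$. Hence $\mathbb P(Y>y)\le2e^{-y/(2\kappa s_k)}$ and $\mathbb EY^j\le2\,j!\,(2\kappa s_k)^j$. Summing the exponential series gives
$$\mathbb EY^2\le16\kappa^2s_k^2,\qquad \mathbb Ee^{\alpha Y}\le1+\alpha s_k+16\kappa^2s_k^2\alpha^2\quad\text{for }|\alpha|\le\frac1{4\kappa s_k}.\tag{6}$$

### Proof of Lemma 1

Let $g_k=S_k\|a_k\|^2/p_k^2=-\partial L(p;S)/\partial p_k$, so that $\sum_kp_kg_k=L(p;S)$. The minimizer $p$ is interior. Hence there is a number $\Lambda$ such that
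$$g_k+\lambda\sqrt{\omega_k}\,\varphi'(p_k)+\mu/p_k=\Lambda\qquad\text{for all }k.$$
All three terms are nonnegative. Multiply by $p_k$ and sum over $k$. Since $u\varphi'(u)\le\varphi(u)$, inequality (4) gives $\Lambda\le L(p;S)+\nu$.

By convexity, every design $p'$ satisfies
$$L(p';S)\ge L(p;S)-\sum_kg_k(p'_k-p_k)\ge2L(p;S)-\Lambda\ge L(p;S)-\nu.$$
Regularity gives $L^*(S)\le2tL^*(\mathbf 1)=2t$. Thus $\Lambda\le2t+2\nu\le4t$.

It follows that $p_k\ge\mu/(4t)$, that $\|b_k\|^2=p_kg_k\le4tp_k$, and that $q_k=\|b_k\|^2/S_k\le8p_k$. ∎

### Proof of Lemma 2

*The pilot.* In the original units, $\mathcal E_0$ says that $|v_k/s_k-1|\le1/3$ for all $k$. Apply Chernoff's method with (6) and $\alpha=\pm1/(96\kappa^2s_k)$. The failure probability is at most $2Ke^{-\mu/(576\kappa^2)}$.

*Regularity.* Condition on a pilot in $\mathcal E_0$. Fix an arm $k$ and a round $u>\nu$. For $t<\min\{\tau,u\}$, Lemma 1 gives $p_{t,k}\ge\mu/(4u)$. With $\alpha=\pm\mu/(1152\kappa^2u)$, inequality (6) applies to $\alpha/p_{t,k}$ and yields
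$$\mathbb E_te^{\alpha(S_{t+1,k}-S_{t,k})}\le1+\alpha s_k+\frac{16\kappa^2s_k^2\alpha^2}{p_{t,k}}\le\exp\Big(\alpha s_k+\frac{144\kappa^2\alpha^2u}{\mu}\Big).$$
Markov's inequality for the stopped exponential supermartingale gives
$$\mathbb P\big(\tau\ge u,\ |S_{u,k}-\nu-(u-\nu)s_k|>u/4\big)\le2e^{-\mu/(9216\kappa^2)}.$$
We have $\nu+(u-\nu)s_k\in[3u/4,3u/2]$. So if $u$ is the first irregular round, this event occurs for some $k$. Round $\nu$ is always regular.

*The counts.* For $|\alpha|\le1$ we have $e^\alpha-1\le\alpha+\alpha^2$, and therefore
$$\mathbb E\exp\big(\alpha(M_k-P_k)-\alpha^2P_k\big)\le1.$$
Take $\alpha=\pm\frac14\sqrt{\mu/j}$ for each integer $j\in[\mu,T]$. Outside an event of probability $2KTe^{-\mu/32}$, all $k$ and all these $\alpha$ satisfy
$$|M_k-P_k|\le|\alpha|P_k+\frac{\mu}{32|\alpha|}.$$
The choice $j=\lceil P_k+\mu\rceil$ bounds the right side by $\frac12\sqrt{\mu(P_k+\mu)}$.

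Since $K\le T$, the failure probabilities sum to at most $T^{-2}$ when $C_0$ is large. ∎

### Proof of Lemma 3

Suppose arm $k$ is drawn, and put $\delta=Y/p_k$. Let $(p',A')$ be the optimal pair for $S+\delta e_k$, and let $q'_j=\|a'_j\|^2/p'_j$. Define
$$h_j=\frac{p'_j}{p_j}-1,\qquad f_j=\sqrt{S_j/p_j}\,\big(a'_j-(1+h_j)a_j\big).$$
Then $a'_j-a_j=\sqrt{p_j/S_j}\,(h_jb_j+f_j)$. Since $A,A'\in\mathcal A$, the pair $(h,f)$ is admissible. Expanding a square gives
$$S_jq'_j=(1+h_j)\|b_j\|^2+2\langle b_j,f_j\rangle+\frac{\|f_j\|^2}{1+h_j}.\tag{7}$$
The first two terms form the first-order Taylor polynomial of the left side at $(p_j,a_j)$.

Let $D=\sum_jS_j(q'_j-q_j)+\Phi(p')-\Phi(p)$. By (1), the pair $(p,A)$ is an interior minimizer of $\sum_jS_jq_j+\Phi(p)$ on $\Delta\times\mathcal A$. So the first-order terms of $D$ cancel, and
$$D=\sum_j\frac{\|f_j\|^2}{1+h_j}+D_\Phi(p',p),\tag{8}$$
where $D_\Phi$ is the Bregman divergence of $\Phi$.

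By definition, $\Gamma=\delta(q_k-q'_k)-D$. Optimality of $(p',A')$ gives $\Gamma\ge0$. Consequently both $\Gamma$ and $D$ are at most $\delta q_k$, which is at most $8Y$ by Lemma 1.

*The case $Y\le\mu/32$.* The barrier part of (8) gives $\mu(h_j-\log(1+h_j))\le D\le\mu/4$. As $1-\log2>1/4$, this forces $h_j\le1$ for all $j$. For $0<u\le2p_j$,
$$-\varphi''(u)=\tfrac14\big(u^{-3/2}-(u+\zeta)^{-3/2}\big)\ge\tfrac14u^{-3/2}\frac{\zeta}{u+\zeta}\ge\tfrac1{23}\,p_j^{-3/2}\frac{\zeta}{p_j+\zeta},$$
and $u^{-2}\ge p_j^{-2}/4$. Put $\Xi^2=\|f\|^2+\|h\|_\gamma^2$. Taylor's theorem and (8) now give $D\ge\Xi^2/50$.

On the other hand, (7) and $S_kq_k=\|b_k\|^2$ give
$$\delta(q_k-q'_k)\le\frac{\delta\|b_k\|}{S_k}\big(|h_k|\,\|b_k\|+2\|f_k\|\big)\le\frac{\delta\|b_k\|}{S_k}\big(\sqrt{\chi_k}+2\big)\,\Xi.$$
By Lemma 1 and regularity, $\delta^2\|b_k\|^2/S_k^2\le16Y^2/(tp_k)$. Subtracting $\Xi^2/50$ and maximizing over $\Xi$, we obtain
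$$\Gamma\le\frac{CY^2(1+\chi_k)}{tp_k}.$$
We average over $k\sim p$ and use (6). This case contributes at most $C\kappa^2(K+\sum_k\chi_k)/t$.

*The case $Y>\mu/32$.* Here we use $\Gamma\le8Y$. By Cauchy–Schwarz and the tail bound on $Y$, the contribution is at most $C\kappa e^{-\mu/(192\kappa)}\le C\kappa/T$. It is absorbed by the first case, because $t\le2T$. ∎

### Proof of Lemma 4

Let $\ell_t=\sum_ks_kq_{t,k}$. By (1), $\ell_t\ge L^*$. Put $Q=\sum_{t<\tau}(\ell_t-L^*)\ge0$.

*Step 1: the planned designs.* Condition on a pilot in $\mathcal E_0$. We have $\mathbb E_t[Y_tq_{t,k_t}/p_{t,k_t}]=\ell_t$. Telescoping the definition of $\Gamma_t$ therefore gives
$$\mathbb E\sum_{t<\tau}\ell_t=\mathbb E\Psi(S_\tau)-\Psi(S_\nu)+\mathbb E\sum_{t<\tau}\Gamma_t.$$
By (4), $\Psi(S_\nu)\ge-\nu$.

Take a design with loss at most $(1+1/T)L^*$, and mix it with the uniform design, giving the latter weight $1/T$. The resulting design $o$ satisfies
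$$L(o;s)\le(1+3/T)L^*,\qquad\Phi(o)\le\mu K\log(KT).$$
Let $q^o_k=\|a^o_k\|^2/o_k$, where $A^o$ is optimal in (1) for $(o,s)$. Then $\Psi(S_\tau)\le\langle S_\tau,q^o\rangle+\Phi(o)$. Optional stopping gives $\mathbb ES_\tau=\nu\mathbf 1+\mathbb E[\tau-\nu]\,s$. Moreover, $\langle s,q^o\rangle=L(o;s)$ and $\langle\mathbf 1,q^o\rangle\le\frac43L(o;s)\le4$. Thus
$$\mathbb E\Psi(S_\tau)\le\mathbb E[\tau-\nu]\,L^*+C\nu+2\mu K\log T.$$
Combining these bounds with Lemma 3, we obtain
$$\mathbb E[Q\mid\text{pilot}]\le CB\qquad\text{on }\mathcal E_0.\tag{9}$$

*Step 2: the realized counts.* Work on $\mathcal E$. Define
$$U_k=\sqrt{s_k/L^*}\sum_t\|a_{t,k}\|,\qquad \tilde P_k=P_k+\mu,\qquad \tilde M_k=M_k+\mu,\qquad u_k=U_k/\tilde P_k.$$
We use three facts.

- Cauchy–Schwarz gives $\sum_kU_k^2/\tilde P_k\le\sum_t\ell_t/L^*=n+Q/L^*$.
- Inequality (2) gives $\sum_kU_k\ge n$.
- Lemma 1 gives $\|a_{t,k}\|\le\sqrt8\,p_{t,k}$, so $u_k\le4$.

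Since $\sum_k\tilde P_k=n+\mu K$, the first two imply
$$\sum_k\tilde P_k(u_k-1)^2\le Q/L^*+\mu K.\tag{10}$$
Because $\sum_k(P_k-M_k)=0$, we have the identity
$$\sum_k\frac{U_k^2}{\tilde M_k}=\sum_k\frac{U_k^2}{\tilde P_k}+\sum_k(u_k^2-1)(P_k-M_k)+\sum_ku_k^2\frac{(P_k-M_k)^2}{\tilde M_k}.$$
On $\mathcal E$ we have $(P_k-M_k)^2\le\mu\tilde P_k/4$, and hence $\tilde M_k\ge\tilde P_k/2$. So the last sum is at most $8\mu K$. The $k$-th term of the middle sum is at most
$$\tfrac52|u_k-1|\sqrt{\mu\tilde P_k}\le\tfrac54\big(\tilde P_k(u_k-1)^2+\mu\big).$$
With (10) and $L^*\ge3/4$, this gives $\sum_kU_k^2/\tilde M_k\le n+3Q+11\mu K$.

Now apply (1) to the tuple $\frac1n\sum_tA_t\in\mathcal A$, and use $N_k\ge2\tilde M_k$:
$$\frac{T\,L(N;s)}{L^*}\le\frac{T}{2n^2}\sum_k\frac{U_k^2}{\tilde M_k}\le\frac T{2n}\Big(1+\frac{3Q+11\mu K}{n}\Big).$$
Since $n\ge T/2-2\mu K\ge T/4$, we conclude that $\rho(N/T;s)\le C(Q+\mu K)/T$ on $\mathcal E$.

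*Step 3: the failure event.* Every arm is pulled in the pilot, so $N$ dominates every design coordinatewise. Hence $L(N;s)\le L^*$ and $\rho(N/T;s)\le T$ always. By Lemma 2, the complement of $\mathcal E$ contributes at most $1/T$. Together with (9), this proves the lemma. ∎

### Proof of Lemma 5

Let $Z$ be the matrix of Fact 2 for the subspace in Section 4.1. Let $\Pi$ be the orthogonal projector onto the column space of $\operatorname{diag}(\sqrt{S_j/p_j})\,Z$, with $\Pi=0$ if $r=0$. Then
$$\operatorname{tr}\Pi=r,\qquad\sum_k\Pi_{kj}^2=\Pi_{jj}\le1.$$

Let $(h,f)$ be admissible, and put $w_j=h_jb_j+f_j$. By (5), each column of the matrix with rows $w_j$ lies in the range of $\Pi$. Hence $w_k=\sum_j\Pi_{kj}w_j$. By Cauchy–Schwarz,
$$|h_k|\,\|b_k\|\le\|f_k\|+\sum_j|\Pi_{kj}|\big(\|f_j\|+|h_j|\,\|b_j\|\big)\le2\|f\|+\Big(\sum_j\Pi_{kj}^2\frac{\|b_j\|^2}{\gamma_j}\Big)^{1/2}\|h\|_\gamma.$$
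Therefore $\chi_k\le4+\sum_j\Pi_{kj}^2\|b_j\|^2/\gamma_j$. This proves the lemma when $r=0$.

For $r\ge1$, note that $\Pi_{jj}=0$ whenever $\omega_j=0$. We restrict all sums over $j$ below to $\omega_j>0$. Since $\zeta=1$, we have $\gamma_j\ge\lambda\sqrt{\omega_jp_j}/2$. By Lemma 1 and Cauchy–Schwarz,
$$\sum_k\chi_k\le4K+\frac{8t}{\lambda}\sum_j\Pi_{jj}\sqrt{\frac{p_j}{\omega_j}}\le4K+\frac{8t\sqrt r}{\lambda}\Big(\sum_j\Pi_{jj}\frac{p_j}{\omega_j}\Big)^{1/2}.\tag{11}$$

It remains to bound the last sum by $4$. Define
$$G_0=\sum_j\frac{z_jz_j^\top}{p_j},\qquad G_1=\sum_j\frac{p_j\,z_jz_j^\top}{\omega_j^2}.$$
Since $S\in[t/2,2t]^K$,
$$\Pi_{jj}=\frac{S_j}{p_j}\,z_j^\top\Big(\sum_i\frac{S_i}{p_i}z_iz_i^\top\Big)^{-1}z_j\le\frac{4}{p_j}\,z_j^\top G_0^{-1}z_j.$$
By (3), it follows that $\sum_j\Pi_{jj}p_j/\omega_j\le4\operatorname{tr}G_0^{-1}$. Again by (3),
$$\begin{pmatrix}G_0&I\\ I&G_1\end{pmatrix}=\sum_j\begin{pmatrix}z_j/\sqrt{p_j}\\ \sqrt{p_j}\,z_j/\omega_j\end{pmatrix}\begin{pmatrix}z_j/\sqrt{p_j}\\ \sqrt{p_j}\,z_j/\omega_j\end{pmatrix}^{\!\top}\succeq0.$$
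Taking the Schur complement gives $G_0^{-1}\preceq G_1$. Finally, $\operatorname{tr}G_1=\sum_jp_j\le1$, because $\|z_j\|=\omega_j$. Substituting into (11) completes the proof. ∎

### Proof of Theorem 1

The condition on $T$ ensures $\nu\le T$ and $8\mu K\le T$. By Lemma 5, Lemma 4 applies with
$$B\le C\big(\lambda\sqrt r+\mu K\log T+\kappa^2T\sqrt r/\lambda\big)\le C\big(\kappa\sqrt{rT}+\kappa^2K\log^2T\big).\qquad∎$$

### Proof of Lemma 6

In this proof, constants may depend on $H$ and the original covariates. On $\mathcal E_0$, all normalization factors are bounded above and below by such constants. In particular, $W$ is a multiple of the identity with bounded inverse.

Write $\Omega=\Omega(p;S)$. Substituting $a_j=(p_j/S_j)W\Omega^{-1}x_j$ into (5) gives
$$\sum_j\frac{h_jp_j}{S_j}\,x_jx_j^\top=-\Omega W^{-1}\sum_j\sqrt{p_j/S_j}\;f_jx_j^\top.$$
By regularity, $\Omega$ has operator norm at most $C/t$, and $\sum_j\sqrt{p_j/S_j}\,\|f_j\|\le\sqrt{2/t}\,\|f\|$. Linear independence of the $x_jx_j^\top$ then gives
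$$|h_k|p_k/S_k\le Ct^{-3/2}\|f\|.$$
By Lemma 1, this implies $h_k^2\|b_k\|^2\le C\|f\|^2/p_k$. Lemma 1 also gives $h_k^2\|b_k\|^2\le(4tp_k/\gamma_k)\|h\|_\gamma^2$. Hence
$$\frac{\chi_k}{t}\le C\min\Big\{\frac1{tp_k},\ \frac{p_k}{\gamma_k}\Big\}.$$

If $p_k\le\zeta$, then $p_k/\gamma_k\le2\sqrt\zeta/\lambda\le2T^{-2/3}$.

If $p_k>\zeta$, then $p_k/\gamma_k\le2p_k^{3/2}/(\lambda\zeta)\le2p_k^{3/2}T^{-1/6}$. The minimum is at most the geometric mean with weights $3/5$ and $2/5$, which is at most $2t^{-3/5}T^{-1/15}$. ∎

### Proof of Theorem 2

Here $\nu=O(T^{1/3})$, so the standing assumptions hold for large $T$. Also,
$$\sum_{t\le2T}\big(T^{-2/3}+T^{-1/15}t^{-3/5}\big)=O(T^{1/3}).$$
Lemmas 4 and 6 give $\rho_T=O(T^{-2/3})$. In the original units, $L^*$ is bounded on $[1/H,H]^K$, so $R_T=O(T^{-5/3})$. ∎

### Proof of Claim 1

Condition on a pilot in $\mathcal E_0$, and work in normalized units. Since $A_t\in\mathcal A$, we have $\mathbb E_t\hat\theta_t=W\beta$. Put $\xi_{t,k}=(\hat y_{t,k}-x_k^\top\beta)^2/s_k$. In a regular round, Lemma 1 gives
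$$\mathbb E_t\|\hat\theta_t-W\beta\|^2\le\sum_kq_{t,k}s_k\big(\tfrac12+\xi_{t,k}\big)\le\tfrac12\ell_t+12\,\mathbb E_t\xi_{t,k_t}.$$
On $\mathcal E$ we have $n(\hat\theta-W\beta)=\sum_{t<\tau}(\hat\theta_t-W\beta)$. Orthogonality of martingale increments gives
$$\frac T{L^*}\,\mathbb E\big[\|\hat\theta-W\beta\|^2\mathbb 1_{\mathcal E}\,\big|\,\text{pilot}\big]\le\frac T{2n}+\frac CT\,\mathbb E\Big[Q+\sum_t\xi_{t,k_t}\,\Big|\,\text{pilot}\Big].$$
The left side and the $\xi_{t,k}$ are unchanged by the normalization, so we may average over the pilot.

Think of the observations of each arm as drawn in advance. For each $k$ and $j$, the average of the first $2j$ observations of arm $k$ appears at most once in $\sum_t\xi_{t,k_t}$. Its squared error divided by $s_k$ has mean $1/(2j)$. Hence $\mathbb E\sum_t\xi_{t,k_t}\le CK\log T$. The claim follows from (9) and $T/(2n)\le1+8\mu K/T$. ∎

### Proof of Theorem 3

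All lower bounds use Gaussian noise and $\beta=0$, and we write $p=N/T$. Suppose $s_k/s'_k\ge1/2$ for all $k$. The divergence decomposition [23, Lemma 15.1] states that the divergence between the laws of the two histories is $\sum_k\mathbb E_s[N_k]\operatorname{KL}(\mathcal N(0,s_k)\,\|\,\mathcal N(0,s_k'))$. Therefore
$$\operatorname{KL}(\mathbb P_s\,\|\,\mathbb P_{s'})\le\frac12\sum_k\Big(\frac{s_k}{s'_k}-1\Big)^2\,\mathbb E_sN_k.\tag{12}$$
We also use Pinsker's inequality, and the fact that nonnegative functions $F,F'$ satisfy
$$\mathbb E_sF(p)+\mathbb E_{s'}F'(p)\ge\big(1-\operatorname{TV}(\mathbb P_s,\mathbb P_{s'})\big)\inf_\Delta(F+F').\tag{13}$$

The covariates are $r+1$ copies of $e_1$, together with $e_2,\dots,e_d$.

*Step 1: the term $\sqrt{r/T}$, for $r\ge1$.* We follow the bandit argument of [24]. Let $\epsilon=\frac14\sqrt{(r+1)/T}\le\frac14$. In instance $0$, all copies of $e_1$ have variance $1$. In instance $j\in[r+1]$, copy $j$ has variance $1/(1+\epsilon)$ instead.

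The remaining arms have a common variance, the same in all instances. We take it so small that $L^*\le(1+\epsilon/100)/(1+\epsilon)$ in every instance $j\ge1$. In that instance $L(p;s)\ge1/(1+\epsilon p_j)$, so
$$\rho\ge\log(1+\rho)\ge\log(1+\epsilon)-\epsilon p_j-\frac{\epsilon}{100}\ge\epsilon\Big(\frac78-\frac1{100}-p_j\Big).$$
By (12) and Pinsker's inequality, $\mathbb E_jp_j\le\mathbb E_0p_j+\frac\epsilon2\sqrt{\mathbb E_0N_j}$. The average of the right side over $j$ is at most $\frac12+\frac18$. So some instance has $\rho_T\ge\epsilon/5$.

*Step 2: the term $d/T$, for $d\ge2$.* Give all copies of $e_1$ the same variance, so that they act as one arm. We prove the bound for an arbitrary basis of covariates.

For a basis, $\mathcal A$ is a single tuple with all $a_i\neq0$. The optimal design is $p_i^*\propto\|a_i\|\sqrt{s_i}$, and
$$\rho(p;s)=\sum_i\frac{(p_i-p_i^*)^2}{p_i}\ge\|p-p^*\|_1^2.\tag{14}$$
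Let $J=\lfloor d/2\rfloor$ and $\epsilon=\frac1{10}\sqrt{J/T}$. For $\sigma\in\{\pm1\}^J$, choose the variances so that
$$\|a_{2i-1}\|\sqrt{s_{2i-1}}=1+\sigma_i\epsilon,\qquad \|a_{2i}\|\sqrt{s_{2i}}=1-\sigma_i\epsilon.$$
If $d$ is odd, also set $\|a_d\|\sqrt{s_d}=1$. Then $p^*_{2i-1}=(1+\sigma_i\epsilon)/d$.

By (12), flipping $\sigma_i$ has divergence at most $12.5\,\epsilon^2\,\mathbb E_\sigma(N_{2i-1}+N_{2i})$. Averaged over $i$ and $\sigma$, this is at most $1/8$, so the average total variation distance is at most $1/4$. Apply (13) to $|p_{2i-1}-p^*_{2i-1}|$ and sum over $i$. The average over $\sigma$ of $\mathbb E_\sigma\|p-p^*\|_1$ is then at least $\frac34J\epsilon/d\ge\epsilon/4$. By (14) and Jensen's inequality, some instance has $\rho_T\ge\epsilon^2/16\ge cd/T$.

Finally, $\sqrt{r/T}\ge r/T$ and $K=r+d$, and $K\le2r$ when $d=1$. So the larger of the available bounds proves the theorem. ∎

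### Proof of Theorem 4

Constants may now depend on the covariates, $H$ and $\kappa$. Since $L^*$ is bounded above and below on $[1/H,H]^K$, it suffices to show that the minimax relative regret has order $T^{-1}$, $T^{-2/3}$ and $T^{-1/2}$ in the three cases.

*Upper bounds.* The second case is Theorem 2, and the third follows from Theorem 1.

For $K=d$, a classical two-stage rule suffices. On $[1/H,H]^K$, the map $s\mapsto p^*(s)$ is Lipschitz, and its coordinates are at least some $c_0>0$. Probe each arm $\lfloor c_0T/4\rfloor$ times. Project the averages of the $Y$-values onto $[1/H,H]$ to obtain $\hat s$, so that $\mathbb E\|\hat s-s\|^2=O(1/T)$. For large $T$, the remaining pulls can be placed so that $|N_k-Tp^*_k(\hat s)|\le1$ for all $k$. The identity in (14) gives $\rho_T=O(1/T)$.

*Lower bound for $K=d$.* This is Step 2 of the preceding proof.

*A family of base instances.* Take $w\ge0$ such that $\Omega=\sum_jw_jx_jx_j^\top$ is invertible, and set
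$$s_j=\frac{\|\Omega^{-1}x_j\|^2}{\operatorname{tr}\Omega^{-1}},\qquad \bar p_j=w_js_j.$$
Then $\sum_j\bar p_j=1$ and $\Omega(\bar p;s)=\Omega$. All partial derivatives of $L(\cdot\,;s)$ at $\bar p$ equal $-\operatorname{tr}\Omega^{-1}$. By convexity, $\bar p$ is optimal.

Fix an arm $k$. For $|\epsilon|\le1/8$, let $s^\epsilon$ be $s$ with $s_k$ replaced by $s_k/(1+\epsilon)$. For any designs $p$ and $o$,
$$L(p;s^\epsilon)=L(p+\epsilon p_ke_k;s)\ge\frac{L^*(s)}{1+\epsilon p_k},\qquad L^*(s^\epsilon)\le\Big(1-\frac{\epsilon o_k}{1+\epsilon}\Big)L(o;s).$$
The second inequality follows by dividing $o_k$ by $1+\epsilon$ and renormalizing. Taking logarithms and using $\log(1+u)\le u$, we obtain
$$\rho(p;s^\epsilon)\ge\epsilon(o_k-p_k)-2\epsilon^2o_k-\rho(o;s).\tag{15}$$
For $\epsilon>0$, (12) and Pinsker's inequality give
$$\mathbb E_{s^{-\epsilon}}N_k\le\frac1{10\epsilon^2}\quad\Longrightarrow\quad\operatorname{TV}(\mathbb P_{s^{-\epsilon}},\mathbb P_{s^{\epsilon}})\le\frac12.\tag{16}$$

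*Lower bound for dependent outer products.* Suppose $\sum_j\alpha_jx_jx_j^\top=0$, scaled so that $\max_j|\alpha_j|=\alpha_k=1$. Take $w=\mathbf 1$ and $o_j^\pm=(1\pm\alpha_j)s_j$. We have
$$\sum_j\alpha_js_j=\frac{\operatorname{tr}\big(\Omega^{-2}\sum_j\alpha_jx_jx_j^\top\big)}{\operatorname{tr}\Omega^{-1}}=0,$$
so $o^+$ and $o^-$ are designs. Both have information matrix $\Omega$, so both are optimal for $s$. Adding (15) for $(\epsilon,o^+)$ and for $(-\epsilon,o^-)$ gives
$$\rho(p;s^\epsilon)+\rho(p;s^{-\epsilon})\ge2\epsilon s_k-4\epsilon^2.$$
Take $\epsilon=(10T)^{-1/2}$, so that (16) applies. By (13), one of the two instances has $\rho_T\ge cT^{-1/2}$ for large $T$.

*Lower bound for every $K>d$.* Choose $k$ so that the other covariates still span $\mathbb R^d$, and take $w=\mathbf 1-e_k$. Then $\bar p_k=0$, and (15) with $o=\bar p$ gives
$$\rho(p;s^{-\epsilon})\ge\epsilon p_k.\tag{17}$$
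The function $u\mapsto\rho((1-u)\bar p+ue_k;s)$ is smooth on $[0,1/2]$, and both it and its derivative vanish at $0$. So it is at most $C_1u^2$ on this interval, for some $C_1\ge1$.

Apply (15) with $o=(1-u)\bar p+ue_k$ and $u=\epsilon/(4C_1)$. This gives $\rho(p;s^\epsilon)\ge\epsilon(u/2-p_k)$. Adding (17),
$$\rho(p;s^\epsilon)+\rho(p;s^{-\epsilon})\ge\frac{\epsilon^2}{8C_1}.$$
Take $\epsilon=T^{-1/3}$, with $T$ large. If $\mathbb E_{s^{-\epsilon}}N_k>1/(10\epsilon^2)$, then (17) gives $\rho_T\ge T^{-2/3}/10$ under $s^{-\epsilon}$. Otherwise, (16) and (13) give $\rho_T\ge T^{-2/3}/(32C_1)$ under one of the two instances.

In all three lower bounds, the variances are within a factor $2$ of a positive vector determined by the covariates. This fixes $H_0$ and completes the proof. ∎
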